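\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\1{\mathbf{1}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}

\title{When and How Often Should an\\ AI Agent Consult the Human?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the bandit alignment problem of Jeon and Van Roy, an agent learns what its actions do from the environment and what they are worth from a human. We ask how the two kinds of learning should be interleaved, and answer the question for their beta-Bernoulli instance with many arms and a known horizon $T$. The optimal regret is asymptotic to $(3\kappa)^{1/3}T^{2/3}$, where $\kappa\approx3.28$ is the cost of a shortest lattice path. The path prescribes a \emph{quadratic schedule}, which every asymptotically optimal agent must follow: while the evidence about an arm is unanimous, ask about it after roughly $5,10,18,27,39,\ldots$ pulls. If the human is available for only $k$ sessions, each fully adaptive and of any length, the optimal regret becomes asymptotic to $1.74\ldots\times(\ln^{(2k)}T)^{1/3}T^{2/3}$, where $\ln^{(2k)}$ is the $2k$-fold logarithm. Hence $\frac12\ln^*T-O(1)$ sessions are necessary and sufficient for the optimal rate. The uniform prior of the original problem is a critical case. Under a ${\rm beta}(\alpha,\alpha)$ prior, one session suffices if $\alpha>1$, while for $1/2\le\alpha<1$ every fixed number of sessions loses a power of $T$, which we determine.
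\end{abstract}

\section{Introduction}

Human feedback tends to reach AI systems in installments. A system is trained, people rate its behavior, and it is deployed until the next round of feedback \citep{ouyang2022}. \citet{jeon2024} argue that an agent should instead learn about the world and about human preferences together. Building on \citet{hadfield2016} and \citet{freedman2023}, they introduce \emph{bandit alignment problems}, in which both are unknown, rewards are never observed, and questions are costly. For a beta-Bernoulli instance with $N$ arms, they show that information-directed sampling \citep{russo2014} has regret $\tilde O(N^{3/4}T^{3/4})$, whereas a fixed phase of reward-blind exploration followed by exploitation has linear regret.

That comparison does not isolate the value of learning the two things \emph{together}. Suppose that an agent is as clever as we like, but can convene the human only $k$ times. What does it lose? And if the human is always available, when should the agent ask? These questions arise because the reward of an arm depends on two unknowns which are revealed by different sources. To our knowledge, neither has been studied.

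The closest results concern bandits with very many arms and observed rewards. \citet{berry1997} introduced strategies based on runs of successes, and \citet{bonald2013} and \citet{chan2018} obtained the optimal regret with its leading constant. \citet{bayati2020} treat finitely many arms. In these problems there is one way to test an arm. In ours the agent chooses between two tests at every step, so each arm is a superprocess in the sense of \citet{whittle1980}, and the order of the tests is what must be optimized. This choice is also absent when an agent pays to see the reward itself \citep{krueger2020}. Limits on interaction have been studied for batched bandits \citep{perchet2016}, and iterated logarithms are known to govern round complexity in best-arm identification \citep{agarwal2017} and communication \citep{saglam2013}. Our restriction differs from batching: the agent sees every observation immediately and changes arms freely. We count only its trips between the environment and the human.

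In this paper, we reduce both questions to shortest path problems on $\mathbb Z_+^2$, where a horizontal step is a pull and a vertical step is a query. Paths with few turns give the optimal regret with $k$ sessions (Theorems~\ref{th:sessions} and~\ref{th:priors}). The unconstrained path problem has an exact solution, which gives the optimal regret and the schedule needed to attain it (Theorems~\ref{th:opt} and~\ref{th:forced}). For many arms, this also supplies the analysis of optimal performance which \citet{jeon2024} leave open. Applied to a subset of arms of the best size, their bound gives $\tilde O(T^{9/10})$, and their conjectured $O(\sqrt{NT})$ would give $O(T^{3/4})$. We borrow three ideas: screening an arm before testing it carefully \citep{bonald2013}, stopping at a reservation value \citep{weitzman1979}, and charging the cost of inspection to the good arms \citep{kleinberg2016}.

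\section{Probabilistic Framework}

All parameters are random variables, and expectations average over their prior. It is convenient to draw in advance an infinite sequence of observations for each action, independently given the parameters. The $m$th use of an action reveals the $m$th entry of its sequence. We can then ask whether an arm would pass a test even if the agent never administers it.

We write $x\sim y$ if $x/y\to1$. Let $\ln^{(r)}$ be the $r$-fold composition of $x\mapsto\max\{1,\ln x\}$, and let $\ln^*T$ be the least $r$ for which $\ln^{(r)}T=1$. Let $\gamma=\int_0^\infty e^{-s^2}ds$.

\section{Problem Formulation}

The beta-Bernoulli bandit alignment problem has the following ingredients.
\begin{itemize}
\item Each arm $a\in\{1,\ldots,N\}$ has an environment parameter $\phi_a$ and a preference parameter $\theta_a$. All $2N$ parameters are independent and ${\rm beta}(\alpha,\alpha)$ distributed.
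\item The \emph{pull} $a\in\Ac_e$ yields an observation $o\sim{\rm Bernoulli}(\phi_a)$ and an unobserved reward $o\theta_a+(1-o)(1-\theta_a)$.
\item The \emph{query} $\bar a\in\Ac_h$ yields a ${\rm Bernoulli}(\theta_a)$ observation and reward $-1$.
\end{itemize}
The problem of \citet{jeon2024} has $\alpha=1$. An agent $\pi$ chooses $A_t$, possibly at random, from the history $H_t$. It may depend on $N$ and $T$.

Let $\ell_a=\phi_a(1-\theta_a)+\theta_a(1-\phi_a)$ and $\ell_*=\min_a\ell_a$. The \emph{loss} $L_t$ is one minus the mean reward of $A_t$. Thus $L_t=\ell_a$ if $A_t=a$, and $L_t=2$ if $A_t$ is a query. The total loss and the regret are
$$\Lc(\pi,T)=\sum_{t=0}^{T-1}\E_\pi[L_t],\qquad \Re(\pi,T)=\Lc(\pi,T)-T\,\E[\ell_*].$$

A \emph{session} is a maximal run of consecutive queries. It may involve any number of arms, and its start, content and length may all be chosen adaptively. Let $\Re_k(N,T)$ be the infimum of the regret over agents which almost surely hold at most $k$ sessions. Let $\Re_\infty(N,T)$ be the infimum over all agents.

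\section{Interleaving as a Shortest Path Problem}

\subsection{Problem Definition}

The \emph{record} of an arm consists of the observations from its pulls and queries. It is \emph{unanimous} if they are all equal, and a \emph{dissent} is an observation which differs from the first. An arm has small loss when $\phi_a$ and $\theta_a$ are near the same endpoint of $[0,1]$, so good arms tend to stay unanimous for a long time.

Let $S(i,j)$ be the prior probability that $i$ pulls and $j$ queries are unanimous, and let $c(i,j)$ be the mean of $\ell_a$ given that they are. We have $S(0,0)=1$. For $\alpha=1$,
\begin{equation}\label{eq:Sc}
S(i,j)=\frac{2}{(i+1)(j+1)}\quad\text{if }i+j>0,\qquad c(i,j)=\frac{i+j+2}{(i+2)(j+2)}.
\end{equation}
A \emph{path} starts at $(0,0)$ and takes steps of two kinds:
\begin{itemize}
\item a pull $(i,j)\to(i+1,j)$, of weight $S(i,j)c(i,j)$;
\item a query $(i,j)\to(i,j+1)$, of weight $2S(i,j)$.
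\end{itemize}
The \emph{cost} of a path is the sum of its weights. Every nonempty path costs at least $1/2$. To \emph{screen} an arm along a path is to take the prescribed actions until the first dissent. The arm \emph{survives} if there is none. By construction, the expected loss of screening a fresh arm equals the cost of the path.

\subsection{Remarks}

A general agent need not screen. It can ignore dissents, or treat one arm according to what it has seen of the others. Nevertheless, its actions on each arm trace out a path, and the costs of these random paths bound its loss from below.

Fix an integer $M\ge1$. Let $W_a$ be the cost of the path traced by the first $M$ actions on arm $a$, or by all of them if there are fewer. Let $\Qc$ be the set of arms which are queried at least $M$ times within the horizon. Call a function $g\ge0$ \emph{admissible} if
$$S(i,j)\,\E[g(\ell_a)|H_t]\le1$$
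for every history in which arm $a$ has $i$ pulls and $j$ queries with $i+j<M$.

\begin{lemma}{\bf (path cost loss bound)}\label{le:general}
Let $\delta>0$ satisfy $\epsilon:=\delta(M+2\alpha)/\alpha<1$, and let $Y=\min(\{\delta\}\cup\{\ell_a:a\in\Qc\})$. For all agents $\pi$ and admissible $g$,
$$\Lc(\pi,T)\ \ge\ T\,\E[Y]+(1-\epsilon)\sum_{a=1}^N\E[g(\ell_a)W_a].$$
\end{lemma}

\begin{lemma}{\bf (admissible functions)}\label{le:adm}
If $\alpha=1$, every $g\ge0$ with $\E[g(\ell_a)]=1$ is admissible. For every $\alpha>0$ there is $C_\alpha>0$ such that $g(s)=C_\alpha M^{2\alpha}\1\{s\le1/(8M)\}$ is admissible for all $M$.
\end{lemma}

Since $g$ can be concentrated near zero, Lemma~\ref{le:general} charges the whole cost of exploration to the few good arms. No constant is lost when $\alpha=1$, which is what makes exact asymptotics possible. All proofs are in the appendix.

\section{Insufficiency of Few Sessions}

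\subsection{The Uniform Prior}

Along any horizontal or vertical line, the weights form a series which diverges like the harmonic series. Screening with either source alone is therefore expensive. However, a block of $d$ steps of one kind thins out the arms by a factor of order $d$, which pays for exponentially many steps of the other kind. A session contributes two blocks, so it removes two logarithms.

\begin{theorem}{\bf ($k$-session regret)}\label{th:sessions}
Let $\alpha=1$ and $\Lambda=\ln^{(2k)}T$. As $\Lambda\to\infty$, uniformly in $k\ge1$ and $N\ge T^{2/3}$,
$$\Re_k(N,T)\ \sim\ 3(\gamma/2)^{2/3}\,\Lambda^{1/3}\,T^{2/3}.$$
In particular, this holds for every fixed $k$ as $T\to\infty$.
\end{theorem}

The constant is approximately $1.74$. Theorem~\ref{th:opt} below gives $\Re_\infty(N,T)=\Theta(T^{2/3})$ in the same range, so no fixed number of sessions attains the optimal rate.

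\begin{corollary}{\bf (number of sessions)}\label{cor:logstar}
Let $\alpha=1$. For all sufficiently large $T$, all $N\ge T^{2/3}$ and all $k\ge1$,
$$\frac{\Re_k(N,T)}{\Re_\infty(N,T)}=\Theta\left((\ln^{(2k)}T)^{1/3}\right),$$
with absolute constants. The ratio stays bounded if and only if $k\ge\frac12\ln^*T-O(1)$.
\end{corollary}

\subsection{Other Beta Priors}

The penalty in Corollary~\ref{cor:logstar} is unbounded but mild. The reason is that the uniform prior lies on the boundary between two regimes.

\begin{theorem}{\bf (phase transition)}\label{th:priors}
Fix $\alpha\ge1/2$ and $k\ge1$. The following hold as $T\to\infty$, uniformly in $N\ge T$.
\begin{enumerate}
\item $\Re_\infty(N,T)=\Theta\big(T^{1-1/(2\alpha+1)}\big)$.
\item If $\alpha>1$, then $\Re_1(N,T)=\Theta(\Re_\infty(N,T))$.
\item If $\alpha<1$, then $\Re_k(N,T)=\Theta\big(T^{1-1/(2\alpha+1+\eta_k)}\big)$, where
$$\eta_k=\frac{3\alpha-1}{\lambda^k-1},\qquad\lambda=\frac{\alpha(1+\alpha)}{(1-\alpha)^2}.$$
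\end{enumerate}
\end{theorem}

For Jeffreys' prior, $\alpha=1/2$, the optimal regrets with one, two and three sessions have orders $T^{5/9}$, $T^{17/33}$ and $T^{53/105}$. Unrestricted access gives $T^{1/2}$. Under such a prior, many arms look excellent to one source and are refuted only by the other, so frequent alternation is worth a power of $T$.

\section{The Quadratic Schedule}

We now let $\alpha=1$ and give the agent unrestricted access to the human.

\subsection{Algorithm}

Let $\tau_j=(2j+1)(j+2)/2$. An infinite path is a \emph{quadratic schedule} if, for every $j\ge1$, the number of pulls before its $j$th query lies in $[\tau_j,\tau_j+1]$:
\begin{center}
\begin{tabular}{c|ccccccc}
query & 1&2&3&4&5&6&7\\\hline
pulls before it & 5&10 or 11&18&27 or 28&39&52 or 53&68
\end{tabular}
\end{center}

\begin{lemma}{\bf (shortest path)}\label{le:path}
The infinite paths of least cost are exactly the quadratic schedules. With $p_j=\lceil\tau_j\rceil+1$, their cost is
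$$\kappa=-\frac12+\sum_{j=1}^\infty\frac{4}{j(j+1)(j+2)}\left(\frac{\tau_j+1}{p_j}+\sum_{m=1}^{p_j}\frac1m\right)\approx3.28.$$
\end{lemma}

To see why a square appears, take a unanimous record with $i\gg j$. A pull loses about $1/j$ and produces a dissent with probability about $1/i$. A query loses $2$ and produces one with probability about $1/j$. The losses per dissent are comparable when $i$ has order $j^2$.

Our agent $\pi_{\rm quad}$ uses the parameters
$$u=\Big(\frac{3\kappa}{T}\Big)^{1/3},\quad n=\min\{N,\lceil T^{2/3}\ln T\rceil\},\quad\delta=\frac{\ln T}{\sqrt n},\quad D=\lceil\sqrt T\rceil,\quad\Delta=6\sqrt{\frac{\delta\ln T}{D}}.$$
For $a=1,\ldots,n$ in turn, it does the following.
\begin{enumerate}
\item \emph{Screen.} Screen arm $a$ along a quadratic schedule through query number $\lceil\ln T\rceil$. At a dissent, move to the next arm.
\item \emph{Audit.} Perform up to $D$ trials, each consisting of one pull and one query. Let $X_m$ count the trials among the first $m$ in which the two observations differ. If $X_m>2\delta m+5\ln T$ at any point, move to the next arm. Otherwise the arm \emph{passes}, with estimate $\hat\ell_a=X_D/D$.
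\item \emph{Commit.} If the arm passes with $\hat\ell_a\le u+\Delta$, pull it for the rest of the horizon.
\end{enumerate}
If the list is exhausted, the agent commits to the passing arm with the least estimate, or to arm $1$ if none passed.

\subsection{Regret Bound}

\begin{theorem}{\bf (optimal regret)}\label{th:opt}
Let $\alpha=1$. As $T\to\infty$, uniformly in $N\ge\sqrt T(\ln T)^6$,
$$\Re_\infty(N,T)\ \sim\ \Re(\pi_{\rm quad},T)\ \sim\ \Psi:=T\int_0^{(3\kappa/T)^{1/3}}\left(1-e^{-Ns^2}\right)ds.$$
In particular, the optimal regret is asymptotic to $\kappa N$ if $N/T^{2/3}\to0$, and to $(3\kappa)^{1/3}T^{2/3}$ if $N/T^{2/3}\to\infty$.
\end{theorem}

If each pull revealed a ${\rm Bernoulli}(1-\ell_a)$ reward, the optimal regret with infinitely many arms would be asymptotic to $3^{1/3}T^{2/3}$ \citep{bonald2013,chan2018}. Having to learn the reward from a human thus multiplies the optimal regret by $\kappa^{1/3}\approx1.49$.

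The schedule depends on neither $N$ nor $T$, and an optimal agent has no alternative to it. Say that an arm \emph{deviates within $m$ steps} if, while its record is unanimous and has fewer than $m$ observations, one of two things happens: the agent takes a step on it after which its path is not a prefix of a quadratic schedule, or the horizon ends with that record nonempty.

\begin{theorem}{\bf (necessity of the schedule)}\label{th:forced}
In the setting of Theorem~\ref{th:opt}, consider any agents with $\Re(\pi,T)\sim\Re_\infty(N,T)$. The expected number of arms they try is $\Omega(\Psi)$. For every fixed $m$, the expected number of arms which deviate within $m$ steps is $o(\Psi)$.
\end{theorem}

\section{Conclusion}

We have quantified the value of exploring the environment and the human together in the many-armed beta-Bernoulli bandit alignment problem. An optimal agent returns to the human at quadratically spaced points in its experience of each promising arm. Confining the human to a fixed number of sessions costs a constant factor, an iterated logarithm or a power of the horizon, depending on the prior. Our agents know the horizon, and our results are asymptotic. They do not cover a fixed number of arms, and they make no claim about information-directed sampling. A natural next question is whether an information-directed rule can find the quadratic schedule without being told it.

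\newpage
\appendix

\section{Proof of the General Loss Bound}

\subsection{Elementary Facts}

Given $(H_t,A_t)$, the parameters are independent, and each has the beta posterior determined by its own observations. We have $1-2\ell_a=(2\phi_a-1)(2\theta_a-1)$. After $i$ pulls, $|\E[2\phi_a-1|H_t]|\le i/(i+2\alpha)$, with equality if the pulls agree, and likewise for queries. Hence, for \emph{any} record of $i$ pulls and $j$ queries,
\begin{equation}\label{eq:c}
\E[\ell_a|H_t]\ \ge\ c(i,j)=\frac12\left(1-\frac{ij}{(i+2\alpha)(j+2\alpha)}\right)\ \ge\ \frac{\alpha}{j+2\alpha}.
\end{equation}
Also, $S(i,j)=2\E[\phi_a^i]\E[\theta_a^j]$ for $i+j>0$. These formulas give \eqref{eq:Sc} and, for every fixed $\alpha$,
\begin{equation}\label{eq:orders}
S(i,j)=\Theta\big((i+1)^{-\alpha}(j+1)^{-\alpha}\big),\qquad c(i,j)=\Theta\Big(\frac1{i+1}+\frac1{j+1}\Big).
\end{equation}

If $\ell_a<1/2$, then $\phi_a$ and $\theta_a$ are within $\ell_a$ of the same endpoint. Therefore
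\begin{equation}\label{eq:survive}
\Pr(\text{$m$ specified observations of arm $a$ are unanimous}\,|\,\phi_a,\theta_a)\ge1-m\ell_a.
\end{equation}
Let $F(s)=\Pr(\ell_a\le s)$. The same observation, together with $\ell_a\le\phi_a+\theta_a$, gives $F(s)=\Theta(s^{2\alpha})$ on $(0,1]$. Consequently,
\begin{equation}\label{eq:best}
\E[\ell_*]\le\int_0^1e^{-NF(s)}ds=O\big(N^{-1/(2\alpha)}\big).
\end{equation}
For $\alpha=1$, the variable $1-2\ell_a$ is a product of two independent uniforms on $[-1,1]$. Thus $F'(s)=-\ln|1-2s|$, and
\begin{equation}\label{eq:F}
F(s)\ge s^2\ \text{ on }[0,1],\qquad F(s)=s^2(1+O(s))\ \text{ as }s\to0.
\end{equation}

Each agent we construct performs a search and then commits to an arm $\hat a$. The search is cut off if the horizon ends first. Losses are nonnegative, so $\Lc(\pi,T)$ is at most the expected loss of the complete search plus $T\,\E[\ell_{\hat a}]$.

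\subsection{Charging Exploration to Paths}

\begin{proof}[Proof of Lemma~\ref{le:general}]
Let $I_t=0$ if $A_t$ pulls an arm which has already been queried $M$ times, and let $I_t=1$ otherwise. If $I_t=0$, then $L_t\ge Y$. If $I_t=1$, then $\E[L_t|H_t,A_t]\ge\alpha/(M+2\alpha)=\delta/\epsilon$ by \eqref{eq:c}.

If $A_t$ is among the first $M$ actions on arm $a$, let $w_{a,t}$ be the weight of the corresponding step. Otherwise let $w_{a,t}=0$. Both $I_t$ and $w_{a,t}$ are functions of $(H_t,A_t)$. If $w_{a,t}>0$ and the step leaves $(i,j)$, then $I_t=1$, and \eqref{eq:c} and admissibility give
\begin{equation}\label{eq:charge}
\E[L_t|H_t,A_t]\ \ge\ \frac{w_{a,t}}{S(i,j)}\ \ge\ w_{a,t}\,\E[g(\ell_a)|H_t,A_t].
\end{equation}
Therefore
\begin{align*}
\Lc(\pi,T)-T\,\E[Y]
&\overset{(a)}{\ge}\sum_t\E[I_t(L_t-\delta)]\\
&\overset{(b)}{\ge}(1-\epsilon)\sum_t\E[I_tL_t]\\
&\overset{(c)}{\ge}(1-\epsilon)\sum_a\E\Big[g(\ell_a)\sum_tw_{a,t}\Big],
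\end{align*}
where $(a)$ drops the terms with $I_t=0$ and uses $Y\le\delta$, $(b)$ uses the bound on the conditional mean of $L_t$, and $(c)$ is \eqref{eq:charge}. Finally, $\sum_tw_{a,t}=W_a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:adm}]
Suppose that the $i$ pulls produced $f$ ones and the $j$ queries produced $f'$ ones.

Let $\alpha=1$. The case $i=j=0$ is immediate, so let $i+j>0$. For $z\in[0,1]^2$, let $P_z(f,f')$ be the probability of these counts when $(\phi_a,\theta_a)=z$, and let $\ell(z)$ be the loss. The posterior density is $(i+1)(j+1)P_z(f,f')$. The reflection $z\mapsto(1,1)-z$ preserves $\ell$, so
$$S(i,j)\,\E[g(\ell_a)|H_t]=\int g(\ell(z))\big(P_z(f,f')+P_z(i-f,j-f')\big)\,dz.$$
If $(f,f')\ne(i-f,j-f')$, the two probabilities belong to disjoint events and sum to at most $1$. Otherwise $i=2f$ and $j=2f'$, with $m=\max\{f,f'\}\ge1$. Each probability is then at most $\binom{2m}{m}4^{-m}\le1/2$. In both cases the integral is at most $\E[g(\ell_a)]=1$.

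For general $\alpha$, let $h=1/(4(i+1))$, which is at least $1/(8M)$. The likelihood $x^f(1-x)^{i-f}$ is at most $h^f$ for $x\le1/(8M)$. It is at least $h^f/2$ on $[h,2h]$, an interval of prior mass $\Theta(h^\alpha)$. Hence the ratio of the posterior density of $\phi_a$ to its prior density is $O((i+1)^\alpha)$ on $[0,1/(8M)]$. By symmetry the same holds on $[1-1/(8M),1]$, and the same argument applies to $\theta_a$. It follows that
$$\Pr\Big(\ell_a\le\frac1{8M}\,\Big|\,H_t\Big)=O\big((i+1)^\alpha(j+1)^\alpha\big)\,F\Big(\frac1{8M}\Big)=O\Big(\frac{M^{-2\alpha}}{S(i,j)}\Big).\qedhere$$
\end{proof}

\section{Bounding Path Costs}

\subsection{Unrestricted Paths}

\begin{proof}[Proof of Lemma~\ref{le:path}]
Let $w(i,j)=S(i,j)c(i,j)$ and $G_j(i)=\sum_{m<i}w(m,j)$. Since $G_j(i)\to\infty$ as $i\to\infty$, an infinite path with finitely many queries has infinite cost. Any other infinite path is described by $0=i_0\le i_1\le i_2\le\cdots$, where $i_j$ is the number of pulls before query $j$. Its cost through query $J$ is
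\begin{equation}\label{eq:separate}
\sum_{j=1}^J\big(G_{j-1}(i_j)-G_{j-1}(i_{j-1})+2S(i_j,j-1)\big)=\sum_{j=1}^Jf_j(i_j)+G_J(i_J),
\end{equation}
where $f_j(i)=2S(i,j-1)+G_{j-1}(i)-G_j(i)$. We minimize each $f_j$ separately. For $(i,j)\ne(0,1)$, \eqref{eq:Sc} gives
\begin{align*}
w(i,j-1)-w(i,j)&=\frac{2(2i+j+2)}{(i+1)(i+2)\,j(j+1)(j+2)},\\
f_j(i+1)-f_j(i)&=\frac{4(i-\tau_j)}{(i+1)(i+2)\,j(j+1)(j+2)}.
\end{align*}
In the exceptional case, $w(0,0)=w(0,1)=1/2$, and $f_1(0)=2>127/90=f_1(5)$. Thus, for every $j$, the function $f_j$ is nonnegative and its minimizers are exactly the integers in $[\tau_j,\tau_j+1]$. These intervals are disjoint and increasing, so any choice of minimizers defines a path.

The term $G_J(i_J)$ in \eqref{eq:separate} is always nonnegative. Along a quadratic schedule it is at most $\sum_{m<i_J}S(m,J)=O(\ln J/J)$. Hence every quadratic schedule costs $\sum_j\min f_j$, and every other path costs strictly more, provided that this sum is finite. Summing the first identity over $i$ gives, for $p\ge2$,
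$$f_j(p-1)=\frac{4}{j(j+1)(j+2)}\Big(\frac{\tau_j+1}{p}+\sum_{m=1}^p\frac1m\Big)+\frac{2j-4}{j(j+1)(j+2)}-\frac{\1\{j=1\}}2.$$
The middle term sums to zero over $j\ge1$. Taking $p=p_j$ yields the stated convergent series.
\end{proof}

Let $\kappa_M$ be the least cost of a path of length $M$ when $\alpha=1$.

\begin{lemma}\label{le:finite}
We have $\kappa_M\uparrow\kappa$. For every $m$ there is $\zeta_m>0$ such that, for all large $M$, a path of length $M$ costs at least $\kappa+\zeta_m$ unless its first $m$ steps are a prefix of a quadratic schedule.
\end{lemma}
\begin{proof}
Fix a finite path. The least cost of its extensions to length $M$ increases with $M$. The limit $v$ is at most the cost of any infinite extension. The extensions of cost at most $v$ form an infinite, finitely branching tree, so K\"onig's lemma provides an infinite extension of cost $v$. By Lemma~\ref{le:path}, $v=\kappa$ for the empty path, and $v>\kappa$ for each of the finitely many paths of length $m$ which are not prefixes of quadratic schedules.
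\end{proof}

\subsection{Paths with Few Turns}

A \emph{$k$-session path} consists of $2k$ possibly empty blocks, alternately of pulls and of queries, starting with pulls. Suppose that an agent holds at most $k$ sessions and that $a\in\Qc$. The first $M$ actions on arm $a$ occur by the end of the last session. They therefore form a $k$-session path of length $M$, whose first block consists of the pulls made before the first session.

\begin{lemma}\label{le:turns}
Let $\alpha=1$. A path of cost $W$ which starts with $d$ pulls satisfies $W\ge\ln(d+2)-1$. A $k$-session path of length $M$ and cost $W$, whose first block has length $d$, satisfies
$$\ln^{(2k)}M\ \le\ \ln\big(4(W+1)(d+2)\big).$$
\end{lemma}
\begin{proof}
For $d\ge1$, the first $d$ pulls cost $\sum_{m=1}^d1/m-1/2\ge\ln(d+2)-1$. The case $d=0$ is trivial.

Let $x_r$ be $2$ plus the total length of the first $r$ blocks. Number the steps of block $r+1$ by $m=0,1,\ldots$. We have $S(i,j)\ge1/((i+1)(j+1))$ and $c(i,j)\ge1/(j+2)$. Hence step $m$ weighs at least $1/(x_r(x_r+m))$ if it is a query, and at least $1/(x_r^2(x_r+m))$ in either case. Summing over $m$ gives
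$$x_2\le x_1e^{Wx_1},\qquad x_{r+1}\le x_re^{Wx_r^2}.$$
Put $y_2=e^{(W+1)x_1}$ and $y_{r+1}=\exp(y_r^3)$. Since $y_r\ge W+1$, induction gives $x_r\le y_r$ for $r\ge2$. Moreover,
$$\ln(4y_{r+1}^3)\le4y_r^3,\qquad\ln(4y_2^3)\le4(W+1)x_1.$$
Starting from $M\le4y_{2k}^3$ and taking $2k$ logarithms proves the claim.
\end{proof}

For $1/2\le\alpha<1$, define $h_0=0$ and
\begin{equation}\label{eq:recursion}
(1-\alpha)e_r=1+(1+\alpha)h_{r-1},\qquad(1-\alpha)h_r=1+\alpha e_r.
\end{equation}
Then $h_{r-1}<e_r<h_r$ and $h_r=\lambda h_{r-1}+(1-\alpha)^{-2}$. Since $(\lambda-1)(1-\alpha)^2=3\alpha-1$, we obtain $h_k=1/\eta_k$.

\begin{lemma}\label{le:turns2}
Fix $1/2\le\alpha<1$ and $k$. Every $k$-session path of length $M\ge1$ has cost $W=\Omega(M^{\eta_k})$.
\end{lemma}
\begin{proof}
Let $(i_r,j_r)$ be the position after $2r$ blocks, with $j_0=0$. The first $i_r$ pulls occur at query counts at most $j_{r-1}$, and the first $j_r$ queries occur at pull counts at most $i_r$. By \eqref{eq:orders},
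$$W=\Omega\big(i_r^{1-\alpha}(j_{r-1}+1)^{-1-\alpha}\big),\qquad W=\Omega\big(j_r^{1-\alpha}(i_r+1)^{-\alpha}\big).$$
Since $W\ge1/2$, induction with \eqref{eq:recursion} gives $i_r+1=O(W^{e_r})$ and $j_r+1=O(W^{h_r})$. Thus $M=i_k+j_k=O(W^{h_k})$.
\end{proof}

\section{Regret with Few Sessions}

This section proves Theorem~\ref{th:sessions} and Corollary~\ref{cor:logstar}. We work along any sequence of triples $(k,N,T)$ with $N\ge T^{2/3}$ and $\Lambda\to\infty$. Then $T\to\infty$ and $\Lambda\le\ln\ln T$. By \eqref{eq:best}, $T\,\E[\ell_*]=O(T^{2/3})$ is negligible, so it suffices to estimate the total loss.

\subsection{Lower Bound}

Take any agent with at most $k$ sessions. Set $M=\lceil T^{1/4}\rceil$ and $\delta=T^{-3/10}$ in Lemma~\ref{le:general}, so that $\epsilon\to0$. Define $n\ge0$ by
\begin{equation}\label{eq:ndef}
\Lc(\pi,T)=n\Lambda+T\,\E[Y].
\end{equation}
For each $s\le\delta$, the function $g=\1\{\cdot\le s\}/F(s)$ is admissible by Lemma~\ref{le:adm}. Hence, uniformly in such $s$,
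\begin{equation}\label{eq:budget}
\sum_a\E[\1\{\ell_a\le s\}W_a]\le(1+o(1))\,s^2n\Lambda.
\end{equation}

Let $d_a$ be the number of pulls of arm $a$ before the first session, truncated at $M$. If there is no session, count all pulls. Let $\Pc=\{a:\ln(d_a+2)\ge\Lambda-\sqrt\Lambda\}$. We have $\ln^{(2k)}M\ge\Lambda-\ln4$, because this holds for $k=1$ and $x\mapsto\max\{1,\ln x\}$ is nondecreasing and $1$-Lipschitz. Lemma~\ref{le:turns} then gives
$$W_a\ge\Lambda-\sqrt\Lambda-1\quad(a\in\Pc),\qquad W_a\ge e^{\sqrt\Lambda}/16-1\quad(a\in\Qc\setminus\Pc).$$
Substituting into \eqref{eq:budget},
\begin{equation}\label{eq:two}
\sum_a\Pr(a\in\Pc,\ell_a\le s)\le(1+o(1))ns^2,\qquad\sum_a\Pr(a\in\Qc\setminus\Pc,\ell_a\le s)\le o(1)\,ns^2.
\end{equation}

The set $\Pc$ is determined before any query is answered, so $(\phi,\Pc)$ is independent of $\theta$. Given $(\phi,\Pc)$, the events $\{\ell_a\le s\}$ are therefore independent, with probabilities $q_a\le2s$. Thus
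\begin{align*}
\Pr(\ell_a>s\text{ for all }a\in\Pc)
&=\E\Big[\prod_{a\in\Pc}(1-q_a)\Big]\\
&\overset{(a)}{\ge}\E\Big[\exp\Big(-\frac{\sum_{a\in\Pc}q_a}{1-2s}\Big)\Big]\\
&\overset{(b)}{\ge}\exp\big(-(1+o(1))ns^2\big),
\end{align*}
where $(a)$ uses $1-q\ge e^{-q/(1-q)}$, and $(b)$ uses Jensen's inequality and \eqref{eq:two}. With the second bound in \eqref{eq:two}, this shows that, uniformly in $s<\delta$,
$$\Pr(Y>s)\ge e^{-(1+o(1))ns^2}-o(1)\,ns^2.$$

Let $n_0=(T/\Lambda)^{2/3}$ and $v=n/n_0$. Then $n_0\Lambda=T/\sqrt{n_0}=\Lambda^{1/3}T^{2/3}$ and $\delta\sqrt{n_0}\to\infty$. By \eqref{eq:ndef},
$$\frac{\Lc(\pi,T)}{\Lambda^{1/3}T^{2/3}}=v+\int_0^\infty\Pr\big(Y>x/\sqrt{n_0}\big)\,dx.$$
Every subsequence has a further subsequence on which $v\to v_\infty\in[0,\infty]$. If $v_\infty=\infty$, the right side diverges. Otherwise, Fatou's lemma bounds its lower limit by
$$v_\infty+\int_0^\infty e^{-v_\infty x^2}dx=v_\infty+\gamma v_\infty^{-1/2}\ \ge\ 3(\gamma/2)^{2/3}.\qquad\qed$$

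\subsection{Upper Bound}

\emph{The path.} Let $b_r=\ln^{(2k-r)}T$ for $0\le r<2k$. Since $\Lambda>1$, we have $b_0=\Lambda$, $b_{r+1}=e^{b_r}$, $b_{2k-1}=\ln T$ and $b_r\ge r+1$. Let $d_r=\lceil2^r\Lambda b_r\rceil$ for $1\le r<2k$, and let $d=d_{2k}=d_{2k-1}$. Since $2k-1\le b_{2k-2}=\ln\ln T$, eventually
$$\Lambda\ln T\le d\le(\ln T)^3.$$
Consider the $k$-session path whose $r$th block raises the count of its own kind to $d_r$. It ends at $(d,d)$. The first block costs at most $1+\ln d_1=\Lambda+O(\ln\Lambda)$. During block $r\ge2$ the other count is $d_{r-1}$, and each weight is at most $2S$. That block therefore costs at most
$$\frac{4(1+\ln d_r)}{d_{r-1}}\le\frac{16\,b_{r-1}}{2^{r-1}\Lambda b_{r-1}}.$$
The whole path costs $\Lambda+O(\ln\Lambda)$, uniformly in $k$.

\emph{The agent.} Let $n=\lceil(\gamma T/(2\Lambda))^{2/3}\rceil\le N$ and $q=\lceil\Lambda\rceil$. Screen $n$ arms along this path, finishing each block for all arms before starting the next. Without closing session $k$, query each survivor until it has produced $q$ dissents or $T$ further observations. Then pull each survivor under the same stopping rule. Commit to the arm $\hat a$ of least posterior mean loss. This uses at most $k$ sessions.

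\emph{Loss of the search.} For a survivor, let $x_a$ and $y_a$ be the probabilities, given the parameters, that a pull and a query dissent. Given survival, each is ${\rm beta}(1,d+1)$ and has density at most $d+1$. The expected number of further observations of each kind is thus at most
$$(d+1)\int_0^1\min\{q/x,T\}\,dx\le(d+1)\,q\,(1+\ln T).$$
An arm survives with probability $2/(d+1)^2$, so these observations add $O(q\ln T/d)=O(1)$ per screened arm. The search loses $(1+o(1))n\Lambda$ in expectation.

\emph{Loss of the chosen arm.} Let $\nu$ be the number of further pulls needed for $q$ dissents. The final posterior mean of $x_a$ is at most $(q+1)/\min\{\nu,T\}$. The negative binomial identity $\E[(q-1)/(\nu-1)\,|\,x_a]=x_a$ \citep{haldane1945} bounds the conditional expectation of this quantity by $\frac{q+1}{q-1}x_a+\frac{q+1}T$. The same holds for $y_a$, and $\ell_a\le x_a+y_a$.

Let $V$ be the minimum of $1$ and the values $x_a+y_a$ of the survivors. The expected loss of $\hat a$ equals the expectation of the least posterior mean. Condition on the parameters and the screening results, and compare with the survivor attaining $V$ when $V<1$. This gives
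$$\E[\ell_{\hat a}]\le\frac{q+1}{q-1}\,\E[V]+\frac{2(q+1)}T.$$
For $s<1$, an arm survives with $x_a+y_a\le s$ with probability
$$2\iint_{x,y\ge0,\ x+y\le s}(1-x)^d(1-y)^d\,dx\,dy\ \ge\ s^2(1-ds).$$
Hence $\Pr(V>s)\le\exp(-(1-o(1))ns^2)$ uniformly in $s\le T^{-1/4}$. At $s=T^{-1/4}$ this is smaller than every power of $1/T$. So $\E[V]\le(1+o(1))\gamma/\sqrt n$, and the total loss is at most
$$(1+o(1))\big(n\Lambda+\gamma T/\sqrt n\big)\ \sim\ 3(\gamma/2)^{2/3}\Lambda^{1/3}T^{2/3}.\qquad\qed$$

\begin{proof}[Proof of Corollary~\ref{cor:logstar}]
Theorem~\ref{th:opt}, whose proof does not use this section, gives $\Re_\infty=\Theta(T^{2/3})$. By Theorem~\ref{th:sessions}, the estimate holds whenever $\ln^{(2k)}T\ge\Lambda_0$, for an absolute constant $\Lambda_0>1$. Suppose instead that $\ln^{(2k)}T<\Lambda_0\le\ln^{(2)}T$. Let $k'<k$ be the largest integer with $\ln^{(2k')}T\ge\Lambda_0$. Then $\ln^{(2k')}T\le\exp(e^{\Lambda_0})$, so $\Re_\infty\le\Re_k\le\Re_{k'}=O(T^{2/3})$. Finally, $\ln^{(2k)}T$ is bounded if and only if $\ln^*T-2k$ is bounded above.
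\end{proof}

\section{Regret under Other Beta Priors}

\begin{proof}[Proof of Theorem~\ref{th:priors}]
Let $\eta=0$ in parts 1 and 2, and let $\eta=\eta_k$ in part 3. Set $M=\lceil T^{1/(2\alpha+1+\eta)}\rceil$. The claimed rate is the common order of $T/M$ and $M^{2\alpha+\eta}$. By \eqref{eq:best} and $N\ge T$, we have $T\,\E[\ell_*]=o(T/M)$, so we may again work with the total loss.

\emph{Lower bounds.} Take $\delta=1/(8M)$. Since $\alpha\ge1/2$, we have $\epsilon\le1/2$. Every $a\in\Qc$ has $W_a=\Omega(M^\eta)$, by Lemma~\ref{le:turns2} in part 3 and by $W_a\ge1/2$ otherwise. If $Y<\delta$, some $a\in\Qc$ has $\ell_a\le\delta$. Lemmas~\ref{le:general} and~\ref{le:adm} give
$$\Lc(\pi,T)\ge T\delta\,\Pr(Y=\delta)+\Omega(M^{2\alpha+\eta})\,\Pr(Y<\delta)=\Omega(T/M).$$

\emph{Upper bound in part 1.} Take the path to $(M,M)$ whose $j$th query follows $\min\{j^2,M\}$ pulls. By \eqref{eq:orders}, the pulls at query count $j$ cost $O((j+1)^{-3\alpha})$ in total, and query $j$ costs $O(j^{-3\alpha}+(Mj)^{-\alpha})$. As $\alpha\ge1/2$, the path costs $O(1)$. Screen arms one at a time and commit to the first survivor. Since $N\ge T$, the arms cannot run out within the horizon. The total loss is at most $O(1/S(M,M))+Tc(M,M)=O(M^{2\alpha}+T/M)$.

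\emph{Upper bounds in parts 2 and 3.} We first choose a $k$-session path, with position $(i_r,j_r)$ after $2r$ blocks. In part 2, take $k=1$ and $(i_1,j_1)=(1,M)$. Its cost is $O(1)$ because $\alpha>1$. In part 3, put $K=M^{\eta}$, $i_r=\lceil K^{e_r}\rceil$ and $j_r=\lceil K^{h_r}\rceil$ for $r\ge1$. By \eqref{eq:orders} and \eqref{eq:recursion}, the $r$th pull block and the $r$th query block cost, respectively,
$$O\big(1+i_r^{1-\alpha}(j_{r-1}+1)^{-1-\alpha}\big)=O(K),\qquad O\big(i_r^{-\alpha}j_r^{1-\alpha}\big)=O(K).$$
In both parts the path costs $O(M^\eta)$, we have $j_{k-1}\le i_k$ and $j_k=M$, and $M/i_k$ grows as a positive power of $M$.

Screen $n=\lceil M^{2\alpha}\rceil\le N$ arms along the path, block by block. For each arm which entered the last session, let $J_a\le M$ be its total number of queries before a dissent. If $J_a>i_k$, resume pulling it until a pull dissents or it has $J_a$ pulls in total. Its \emph{score} is then its number of agreeing pulls. All other arms score zero. Commit to an arm of highest score.

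In the resumed phase, pull number $i+1$ is made only if the first $i$ pulls and the first $i$ queries are unanimous. This phase therefore loses at most $\sum_iS(i,i)c(i,i)=O(1)$ per arm, and the whole search loses $O(M^{2\alpha+\eta})$.

An arm of score $m\ge1$ has at least $m$ agreeing observations and at most one dissent of each kind. Its posterior mean loss is thus at most $2(\alpha+1)/m$. For $i_k<m\le M$, any arm whose first $m$ pulls and first $m$ queries would be unanimous scores at least $m$. Hence
$$\Pr(\text{all scores are below }m)\le e^{-nS(m,m)}\le\exp\big(-\Omega((M/m)^{2\alpha})\big).$$
Summing over dyadic ranges of the highest score,
$$\E[\ell_{\hat a}]\le O\Big(\frac1M+\sum_{r\ge1}\frac{2^r}Me^{-\Omega(2^{2\alpha r})}\Big)+e^{-\Omega((M/i_k)^{2\alpha})}=O(1/M).$$
The total loss is $O(M^{2\alpha+\eta}+T/M)$.
\end{proof}

\section{Optimal Regret}

Here $\alpha=1$, $T\to\infty$, $N\ge\sqrt T(\ln T)^6$ and $u=(3\kappa/T)^{1/3}$. Note that $\Psi=\Theta(\min\{N,T^{2/3}\})$. For any $u'\sim u$,
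\begin{equation}\label{eq:Psi}
T\,\E[(u'-\ell_*)^+]=T\int_0^{u'}\big(1-(1-F(s))^N\big)\,ds\ \sim\ \Psi.
\end{equation}
To see this, rescale $s$ by $u'/u$, apply \eqref{eq:F}, and use the fact that $(1-e^{-bx})/(1-e^{-x})$ lies between $1$ and $b$ for all $b,x>0$. The first two subsections prove Theorem~\ref{th:opt}.

\subsection{Lower Bound}

Set $M=\lceil T^{1/10}\rceil$ and $\delta=T^{-1/5}$ in Lemma~\ref{le:general}, so that $\epsilon\to0$. Define $u'$ and $g$ by
$$T\,\E[(u'-\ell_a)^+]=(1-\epsilon)\kappa_M,\qquad g(s)=\frac{T(u'-s)^+}{(1-\epsilon)\kappa_M}.$$
By \eqref{eq:F} and Lemma~\ref{le:finite}, $u'\sim u$, so eventually $u'\le\delta$. By Lemma~\ref{le:adm}, $g$ is admissible. As in the analysis of Pandora's problem by \citet{kleinberg2016}, we use a pointwise inequality:
$$Y+\sum_{a\in\Qc}(u'-\ell_a)^+\ \ge\ \min\{\delta,\max\{u',\ell_*\}\}\ \ge\ \ell_*+(u'-\ell_*)^+-\1\{\ell_*>\delta\}.$$
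The first step is clear if $Y=\delta$. Otherwise $Y=\ell_a$ for some $a\in\Qc$, and $\ell_a+(u'-\ell_a)^+=\max\{u',\ell_a\}$. We also have $T\,\Pr(\ell_*>\delta)\le Te^{-N\delta^2}\to0$. Lemma~\ref{le:general} and \eqref{eq:Psi} now give, for every agent,
\begin{equation}\label{eq:slack}
\Re(\pi,T)\ \ge\ (1-o(1))\Psi+(1-\epsilon)\sum_a\E\big[g(\ell_a)\big(W_a-\kappa_M\1\{a\in\Qc\}\big)\big].
\end{equation}
The path of an arm in $\Qc$ has length $M$, so each random variable in the sum is nonnegative.\qed

\subsection{Upper Bound}

Let $n,\delta,D,\Delta$ now be the parameters of $\pi_{\rm quad}$. For large $T$,
$$2\Delta\le u\le\delta\le T^{-1/4},\qquad\delta D\ge T^{1/6},\qquad n\delta^2=(\ln T)^2.$$
A complete screening uses $J=\lceil\ln T\rceil$ queries and $I=\Theta((\ln T)^2)$ pulls. Given the parameters, the increments of $X_m$ are independent ${\rm Bernoulli}(\ell_a)$ variables.

\emph{Loss per arm.} Screening loses at most $\kappa$ in expectation, and a trial loses at most $3$. Audits of arms with $\ell_a\le4\delta$ contribute at most $3DF(4\delta)=O(\sqrt T(\ln T)^2/n)=o(1)$ per arm. If $\ell_a>4\delta$, the process $X_m-2\delta m$ has drift at least $\ell_a/2$, and it is at most $5\ln T+1$ when the audit ends. By Wald's identity, the audit lasts $O(\ln T/\ell_a)$ trials in expectation. The inequality $\ell_a\ge2\sqrt{\phi_a(1-\phi_a)\theta_a(1-\theta_a)}$ gives
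$$\E\Big[\frac{\1\{a\text{ survives}\}}{\ell_a}\Big]\le B\big(\tfrac12,I+\tfrac12\big)\,B\big(\tfrac12,J+\tfrac12\big)=O\big((\ln T)^{-3/2}\big),$$
where $B$ is the beta function. These audits also contribute $o(1)$. Examining an arm thus loses at most $\kappa+o(1)$.

\emph{A good event.} Let $\Ec$ be the event that the following hold for arms $1,\ldots,n$, whether or not they are examined:
\begin{enumerate}
\item[(i)] every arm with $\ell_a\le\delta$ would pass the audit;
\item[(ii)] every arm with $\ell_a\le4\delta$ has $|X_D/D-\ell_a|\le\Delta$;
\item[(iii)] no arm with $\ell_a>4\delta$ would pass the audit;
\item[(iv)] some arm with $\ell_a\le\delta$ would survive screening.
\end{enumerate}
If $\ell_a\le\delta$, then $\exp(X_m-2\delta m)$ is a supermartingale, so Ville's inequality bounds the probability that the arm violates (i) by $T^{-5}$. For (ii), Bernstein's inequality gives $2\exp(-D\Delta^2/(9\delta))=2T^{-4}$. Passing implies $X_D\le3\delta D$, so for (iii) a Chernoff bound gives $e^{-\delta D/8}$. By \eqref{eq:survive} and \eqref{eq:F}, (iv) fails with probability at most $e^{-n\delta^2/2}$. Altogether, $\Pr(\Ec^c)=O(T^{-3})$.

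\emph{Paying for the search.} Let $\sigma$ be the number of arms examined. The preceding bounds show that each examined arm ends the search with probability at least $u^2/2$. Hence $\E[\sigma]\le\min\{N,2/u^2\}=O(\Psi)$. Define
$$U_a=(u-\ell_a)^+\1\{a\text{ survives}\},\qquad Z=\ell_{\hat a}+\sum_{a\le\sigma}U_a.$$
By \eqref{eq:survive} and \eqref{eq:F}, $T\,\E[U_a]\to\kappa$. The event $\{\sigma\ge a\}$ is independent of arm $a$. Therefore
$$\Lc(\pi_{\rm quad},T)\le(\kappa+o(1))\E[\sigma]+T\,\E[\ell_{\hat a}]=T\,\E[Z]+o(\Psi).$$
On $\Ec$, the chosen arm has survived and passed, so $\ell_{\hat a}\le4\delta$. Moreover, an examined arm with $U_a>0$ ends the search, by (i) and (ii). Thus $Z=\max\{u,\ell_{\hat a}\}$ on $\Ec$. Since $Z\le T$ always, $\Ec^c$ contributes $o(1)$ to $T\,\E[Z]$.

\emph{Comparing with the best arm.} Let $\ell_\circ=\min_{a\le n}\ell_a$. On $\Ec$, we bound the excess $Z-\max\{u,\ell_\circ\}$ in three cases.
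\begin{itemize}
\item The arm attaining $\ell_\circ$ would fail screening. The excess is at most $4\delta$. Since $\ell_\circ\le\delta$ on $\Ec$, this case has probability at most $(I+J)\delta$.
\item It would survive, and the agent commits in step 3. Then $\ell_{\hat a}\le u+2\Delta$. The excess is at most $2\Delta$, and it is positive only if some $\ell_a$ lies in $(u,u+2\Delta]$.
\item It survives, and the list is exhausted. Then it passes the audit, so $\ell_{\hat a}\le\ell_\circ+2\Delta$. The excess is at most $2\Delta$, and it is positive only if two arms have losses in $[0,4\delta]$ within $2\Delta$ of each other.
\end{itemize}
The density of $\ell_a$ is $O(\delta)$ on $[0,4\delta]$. The two coincidences just described therefore have total probability $O(n\delta\Delta+n^2\delta^3\Delta)=O(n^2\delta^3\Delta)$. It follows that
\begin{align*}
T\,\E[Z-\max\{u,\ell_\circ\}]&\le O\big(T(I+J)\delta^2+Tn^2\delta^3\Delta^2\big)+o(1)\\
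&=O\Big(\frac{T(\ln T)^4}{n}+\sqrt T(\ln T)^5\Big)=o(\Psi).
\end{align*}
If $n=N$, then $\ell_\circ=\ell_*$. Otherwise $\Pr(\ell_\circ>u)\le e^{-nu^2}\le1/T$, so replacing $\ell_\circ$ by $\ell_*$ changes $T\,\E[\max\{u,\ell_\circ\}]$ by at most $1$. We conclude from \eqref{eq:Psi} that
$$\Re(\pi_{\rm quad},T)\le T\,\E[\max\{u,\ell_*\}-\ell_*]+o(\Psi)=(1+o(1))\Psi.\qquad\qed$$

\subsection{Necessity of the Schedule}

\begin{proof}[Proof of Theorem~\ref{th:forced}]
Let $\mathcal T$ be the set of arms which are pulled or queried at least once. The event $\{a\in\mathcal T\}$ is independent of $\ell_a$, so $\Pr(\min_{a\in\mathcal T}\ell_a\le s)\le F(s)\,\E|\mathcal T|$. Every $L_t$ is at least $\min_{a\in\mathcal T}\ell_a$. Hence
$$\Re(\pi,T)\ge T\int_0^{2u}\big(\Pr(\ell_*\le s)-F(s)\,\E|\mathcal T|\big)\,ds\ge2\Psi-(8\kappa+o(1))\,\E|\mathcal T|,$$
where the last step uses \eqref{eq:F} and the monotonicity of $1-e^{-Ns^2}$. Since $\Re(\pi,T)\sim\Psi$, we get $\E|\mathcal T|=\Omega(\Psi)$.

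Now take $M$, $u'$ and $g$ as in \eqref{eq:slack}. The sum there must be $o(\Psi)$. Suppose that arm $a$ deviates within $m$ steps and that $M$ is large. If $a\notin\Qc$, its path is nonempty, so $W_a\ge1/2$. If $a\in\Qc$, the deviation was a step off the schedule, so $W_a-\kappa_M\ge\zeta_m$ by Lemma~\ref{le:finite}. Therefore
$$\sum_a\E\big[g(\ell_a)\1\{a\text{ deviates within $m$ steps}\}\big]=o(\Psi).$$
That the first deviation of arm $a$ occurs at time $t$ is determined by $(H_t,A_t)$ if $t<T$, and by $H_T$ if $t=T$. At that time the record is unanimous, with counts $(i,j)$ satisfying $i+j<m$. By reflection symmetry and \eqref{eq:survive}, the posterior mean of $g(\ell_a)$ is then
$$\frac{\E\big[g(\ell_a)\,\Pr(\text{$i$ pulls and $j$ queries are unanimous}\,|\,\phi_a,\theta_a)\big]}{S(i,j)}\ \ge\ 1-mu'.$$
Conditioning at the first deviation gives $(1-mu')\sum_a\Pr(a\text{ deviates within $m$ steps})=o(\Psi)$. Since $u'\to0$, the result follows.
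\end{proof}

\end{document}
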